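# Sparse Graph Limits under Ergodic Vertex Arrivals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Borgs, Chayes, Cohn, and Holden showed that graphs grown from a graphon $W$ over a $\sigma$-finite space converge to $W$ in the stretched cut metric, in two models with independent vertex features. We ask what happens when the features come from a conservative ergodic system, assuming that pairs of features have absolutely continuous laws. For a nonzero, integrable, $[0,1]$-valued $W$ over a Borel space, every such process reproduces $W$ almost surely if and only if $W$ can be bracketed, arbitrarily tightly in $L^1$, by kernels of finite rank. This also gives a converse to the ergodic theorem for $U$-statistics with such kernels. When $W\le f\otimes f$ with $f$ integrable, the graphs always approach the set of graphons between two envelopes of $W$, and each member of this set is the limit for some process. For regenerative processes we give an exact convergence criterion, and show that they all reproduce $W$ if and only if such a bound holds. Finally, an irreducible recurrent random walk on a countable group reproduces every $W$ in probability. For simple random walk in dimensions one and two, a series test decides almost sure convergence.

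## 1. Introduction

A graphon $W$ over a measure space $(S,\mu)$ is a recipe for a growing network. Each new vertex receives a feature in $S$, and vertices with features $x$ and $y$ are joined with probability $W(x,y)$. Building on Caron and Fox (2017), both Borgs, Chayes, Cohn, and Holden (2018) and Veitch and Roy (2015) obtained sparse graphs in this way by allowing $\mu$ to be infinite.

Borgs et al. (2018, Theorem 28) prove convergence to $W$ in the stretched cut metric for two ways of producing features. One is a Poisson process. In the other, the features are independent and the $n$th is drawn from $\mu$ conditioned on $S_n$, where $S_n\uparrow S$. The second model converges exactly when
$$\sum_n \mu(S_n)^{-1}=\infty .$$
This is a recurrence criterion: it says that every set of positive measure is visited infinitely often. The stretched metric is also well suited to recurrent dynamics. It compares measures only up to a constant factor, which is what Hopf's ratio ergodic theorem provides. We therefore ask:

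*Can independence be replaced by recurrence and ergodicity? For which graphons do the resulting graphs converge to $W$, and what else can they converge to?*

We find exactly two obstructions. The first is specific to infinite measure. A single long excursion can create more edges than the entire past, and this is ruled out for all processes precisely when $W(x,y)\le f(x)f(y)$ for some integrable $f$. Equivalently, $W$ is bounded by a multiple of a Caron–Fox graphon $1-e^{-f(x)f(y)}$ with $f$ integrable.

The second obstruction is present already for dense graphs. A graphon has lower and upper envelopes $W^-\le W\le W^+$, analogous to those in Darboux's definition of the Riemann integral. Under the bound above, an ergodic process can steer the graphs to any graphon between the envelopes (Theorem 4). In particular, there is one graphon on a probability space from which stationary ergodic sampling, with the correct marginal law, produces every dense graph limit (Example 5). Theorem 6 combines the two obstructions into a characterization.

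For regenerative processes, which include irreducible recurrent Markov chains on countable spaces, only the first obstruction remains (Theorem 7). For recurrent random walks on countable groups it can destroy almost sure convergence, but never convergence in probability (Theorem 8).

The closest earlier work concerns the sums $\sum_{i\ne j\le n}W(X_i,X_j)$ for a stationary ergodic sequence on a probability space. Aaronson, Burton, Dehling, Gilat, Hill, and Weiss (1996) proved a strong law for kernels that are almost everywhere continuous and bounded by an integrable product. They gave examples showing that neither assumption can simply be dropped. Further sufficient conditions and examples are due to Dehling, Giraudo, and Volný (2023) and Giraudo (2023). The sufficiency in Theorem 6 adapts this theory to Hopf's theorem. To our knowledge, the necessity for every kernel and the description of the limits are new, even in finite measure. The counterexamples of Dehling et al. use kernels that vanish almost everywhere, a mechanism that our absolute continuity assumption excludes.

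For positive recurrent chains, see Fort, Moulines, Priouret, and Vandekerkhove (2011) and Bertail and Clémençon (2011). We use the latter's decomposition into regeneration blocks. The square-root moment in Theorem 7 is familiar from strong laws for $V$-statistics (Giné and Zinn, 1992). Geometric graphs with Markovian features were studied by Duchemin and De Castro (2022).

Section 2 states the results. Appendix A collects preliminary estimates, Appendix B treats ergodic processes, Appendix C treats regenerative processes and completes the characterization, and Appendix D treats random walks.

## 2. Definitions and Main Results

### 2.1 Graphons and Cut Metrics

Throughout, $(S,\mathcal S,\mu)$ is a $\sigma$-finite Borel measure space. A *graphon* is a symmetric integrable function $S^2\to[0,1]$, and $W$ denotes a graphon with $\|W\|_1>0$. We write $(f\otimes g)(x,y)=f(x)g(y)$. A kernel has *finite rank* if it is a finite sum of such products with $f,g\in L^1(\mu)$. A *step function* is a finite linear combination of indicators of rectangles whose sides have finite measure.

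The cut norm is $\|U\|_\square=\sup_{A,B}|\int_{A\times B}U|$. The cut distance $\delta_\square$ between two graphons is the infimum of the cut norm of their difference over couplings of their measures, after extension by zero to spaces of equal mass. The stretched distance $\delta_\square^s$ is the cut distance after the measure of each graphon $U$ is multiplied by $\|U\|_1^{-1/2}$.

A graph is identified with its adjacency matrix, and norms of matrices refer to counting measure. We write $\langle M\rangle_a$ for the matrix $M$ with each index given mass $1/a$. Thus
$$\delta_\square(\langle M\rangle_a,\langle M'\rangle_a)\le a^{-2}\|M-M'\|_\square .$$

We use three facts from Borgs et al. (2018, Lemma 44, Proposition 7, and Corollary 17).

* **(P1)** If $\mu\le\mu'\le(1+\varepsilon)\mu$ with $\varepsilon<1$, replacing $\mu$ by $\mu'$ moves $U$ by at most $3\varepsilon\|U\|_1$ in $\delta_\square$. Consequently, convergence in $\delta_\square$ to a nonzero graphon implies convergence in $\delta^s_\square$.
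* **(P2)** Graphons at cut distance zero admit couplings in which their $L^1$ distance is arbitrarily small. Consequently, $\|U\|_2^2/\|U\|_1$ is the same for nonzero graphons at stretched distance zero.
* **(P3)** If finite simple graphs converge in $\delta^s_\square$, then for each $\varepsilon>0$ there is an $M$ such that each stretched graph has all but $\varepsilon$ of its mass on a square whose side has measure at most $M$.

### 2.2 Arrival Processes

**Definition 1.** An *arrival process* is a random sequence $X=(X_i)_{i\ge1}$ in $S$ such that the law of $(X_i,X_j)$ is absolutely continuous with respect to $\mu\times\mu$ for $i\ne j$. Given $X$, join distinct $i,j$ independently with probability $W(X_i,X_j)$, and let $G_n$ be the graph induced on $[n]=\{1,\dots,n\}$. We say that $X$ *reproduces* $W$ if $\delta^s_\square(G_n,W)\to0$ almost surely.

Absolute continuity ensures that changing $W$ on a null set has no effect on the graphs.

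**Definition 2.** An arrival process is *ergodic* if $X_i=\pi(T^{i-1}\omega)$. Here $T$ is a conservative, ergodic, measure-preserving transformation of a $\sigma$-finite space $(\Omega,\mathfrak m)$, the map $\pi\colon\Omega\to S$ is measure-preserving, and the law of $\omega$ is absolutely continuous with respect to $\mathfrak m$.

Fix $A_*$ with $0<\mu(A_*)<\infty$, and put
$$a_n=\frac{\max(1,\#\{i\le n:X_i\in A_*\})}{\mu(A_*)} .$$
For an ergodic process, $a_n\to\infty$, and Hopf's theorem (Aaronson, 1997, Chapter 2) gives
$$a_n^{-1}\sum_{i\le n}f(X_i)\to\int f\,d\mu\quad\text{a.s., for each }f\in L^1(\mu). \tag{1}$$
If $\mu(S)=1$, we can take $a_n=n$.

A *batch* $B$ is a nonempty finite sequence in $S$. We write $f(B)$ for the sum of $f$ over its entries. The *intensity* of a random batch is the measure $A\mapsto\mathbb E\,\mathbf 1_A(B)$.

Suppose an arrival process is the concatenation of a stationary ergodic sequence of batches whose intensity is a positive multiple of $\mu$. Then it is ergodic, with $T$ the Kakutani tower over the shift (Aaronson, 1997, Chapter 1). We call it *regenerative* if the batches are i.i.d. For example, an irreducible recurrent Markov chain on a countable set, with invariant measure $\mu$, is regenerative. Its batches are the excursions from its fixed starting state.

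### 2.3 Ergodic Arrivals

A *partition* will mean a countable partition of $S$, modulo null sets, into parts of finite positive measure. Its *cells* are the products of two parts.

**Definition 3.** For a partition $\mathcal P$, let $W^+_{\mathcal P}$ and $W^-_{\mathcal P}$ equal, on each cell, the essential supremum and essential infimum of $W$ on that cell. The *envelopes* of $W$ are
$$W^+=\operatorname*{ess\,inf}_{\mathcal P}W^+_{\mathcal P},\qquad W^-=\operatorname*{ess\,sup}_{\mathcal P}W^-_{\mathcal P}.$$
We call $W$ *dominated* if $W\le f\otimes f$ a.e. for some $0\le f\in L^1(\mu)$.

Partitions are directed by refinement. Hence $W^\pm_{\mathcal P_m}\to W^\pm$ a.e. along some refining sequence, and along any sequence of refinements of its terms. If $W$ is almost everywhere continuous on $\mathbb R_+^2$, then $W^-=W^+$.

Let $\widehat S=S\times[0,1]$ with the product of $\mu$ and Lebesgue measure. We regard $W$ and $W^\pm$ also as functions on $\widehat S^2$. Let $\mathcal I(W)$ be the set of graphons $U$ over $\widehat S$ with $W^-\le U\le W^+$ a.e.

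**Theorem 4.** *Suppose $W$ is dominated.*

1. *For every ergodic arrival process, almost surely*
$$\inf_{U\in\mathcal I(W)}\delta_\square(\langle G_n\rangle_{a_n},U)\to0 .$$
2. *For every $U\in\mathcal I(W)$ there is an ergodic arrival process for which $\delta_\square(\langle G_n\rangle_{a_n},U)\to0$ almost surely. If $U\ne0$, then also $\delta^s_\square(G_n,U)\to0$. If $\mu(S)=1$, the process can be chosen stationary with marginal law $\mu$.*

The process in part 2 is built on dyadic blocks. The two halves of a block are independent when viewed through a fine partition. Inside the parts they are coupled so that $W$ is close to one envelope or the other on most pairs.

**Example 5.** Let $S=\mathbb R/\mathbb Z$, and let $E$ be a Borel set such that both $E$ and its complement meet every interval in positive measure. Put $W(x,y)=\mathbf 1_E(x+y)$. If $C,C'$ have positive measure, then $\mathbf 1_C*\mathbf 1_{C'}$ is continuous and not identically zero. Thus $W$ takes both its values on subsets of $C\times C'$ of positive measure, so $W^-=0$ and $W^+=1$.

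By Theorem 4, every graphon over $[0,1]$ is the almost sure limit, in the usual cut metric, of graphs grown from this one $W$ along a stationary ergodic sequence of uniform points.

**Theorem 6.** *The following are equivalent.*

1. *Every ergodic arrival process reproduces $W$.*
2. *For every ergodic arrival process, $a_n^{-2}\sum_{i\ne j\le n}W(X_i,X_j)\to\|W\|_1$ almost surely.*
3. *$W$ is dominated and $W^-=W^+$ a.e.*
4. *For every $\varepsilon>0$ there are kernels $V^-,V^+$ of finite rank with $V^-\le W\le V^+$ a.e. and $\|V^+-V^-\|_1<\varepsilon$.*

The proof, at the end of Appendix C, combines Theorem 4 with the next result.

### 2.4 Regenerative Arrivals

For a regenerative process with first batch $(x_1,\dots,x_L)$, put
$$Q=\sum_{i\ne j\le L}W(x_i,x_j).$$

**Theorem 7.**

1. *A regenerative process reproduces $W$ if and only if $\mathbb E\sqrt Q<\infty$. If $\mathbb E\sqrt Q=\infty$, the event $\delta_\square^s(G_n,W)\to0$ has probability zero.*
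2. *Every regenerative process reproduces $W$ if and only if $W$ is dominated.*
3. *If $\mu(S)=\infty$, every regenerative process fails to reproduce some nonzero graphon.*

For example, let $W=\sum_k\mathbf 1_{C_k\times C_k}$ for disjoint sets $C_k$. This is a graphon when $\sum\mu(C_k)^2<\infty$, but it is dominated only when $\sum\mu(C_k)<\infty$.

An excess of edges does not by itself prove the necessity in part 1, since the stretched metric forgets the number of edges. We show that the excess changes the normalized spectral radius.

### 2.5 Random Walks

Let $S$ be a countably infinite group with identity $o$ and counting measure. Let $X_1=o$ and $X_{i+1}=X_i\xi_i$ be an irreducible random walk with i.i.d. steps.

For a recurrent walk, let $g(x,y)$ be the expected number of visits to $y$ by the walk started at $x$, before its first visit to $o$ at a positive time. The initial position counts as a visit. Put $R(x)=g(x,x)\in[1,\infty)$. For $k\ge0$, define
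$$\Pi_k=\{(x,y):2^k\le\max(R(x),R(y))<2^{k+1}\},\qquad w_k=2^{-k}\sum_{(x,y)\in\Pi_k}W(x,y)g(x,y).$$
We will use the following condition on the walk.

**(H)** There is a $c>0$ such that, for all $x,y$, the sum $g(x,y)+g(y,x)$ is either zero or at least $c\min(R(x),R(y))$.

**Theorem 8.**

1. *If the walk is transient, then $\sup_n|E(G_n)|<\infty$ almost surely.*
2. *If the walk is recurrent, then $\delta_\square^s(G_n,W)\to0$ in probability.*
3. *A recurrent walk reproduces $W$ if $\sum_k\sqrt{w_k}<\infty$. Under (H), this condition is also necessary. Simple random walks on $\mathbb Z$ and $\mathbb Z^2$ satisfy (H).*

Part 2 requires no symmetry or moment assumption on the steps. We do not claim that the series condition is necessary without (H).

**Example 9.** Consider simple random walk on $\mathbb Z$, for which $R(x)=2|x|$ when $x\neq0$. For $\beta>1$, let $W(x,x)=1/(x\log^\beta x)$ for $x\ge3$, with $W=0$ elsewhere. Then $w_k\asymp k^{-\beta}$ for large $k$. The graphs converge to $W$ in probability for all $\beta>1$, and almost surely if and only if $\beta>2$.

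## Appendix A. Preliminary Estimates

We first separate the randomness of the edges from that of the features.

**Lemma 10.** *Let $(p_{ij})_{i,j\ge1}$ be a symmetric array in $[0,1]$ with zero diagonal. Let $P_n$ be its restriction to $[n]$, and let $F_n$ be the graph induced on $[n]$ when edges are chosen independently with these probabilities. Let $a_n\to\infty$. Suppose that for each $\varepsilon>0$ there is a set $I\subseteq\mathbb N$ with*
$$|I\cap[n]|=O(a_n),\qquad \limsup_n a_n^{-2}\sum_{(i,j)\in[n]^2\setminus I^2}p_{ij}\le\varepsilon .$$
*Then $\|F_n-P_n\|_\square=o(a_n^2)$ almost surely.*

**Proof.** Restrict the difference to the first $r$ indices of $I$. By Hoeffding's inequality and a union bound, its cut norm exceeds $2r^{3/2}$ with probability at most $2\cdot4^re^{-4r}$. By Borel–Cantelli, $I^2$ contributes $O(a_n^{3/2})$.

The number of edges outside $I^2$ is a partial sum of independent indicators. Almost surely it is at most twice its mean plus a random constant. Hence $\limsup a_n^{-2}\|F_n-P_n\|_\square\le3\varepsilon$. ∎

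For a kernel $V$, let $V[n]$ be the matrix $(V(X_i,X_j)\mathbf 1_{i\ne j})_{i,j\le n}$. Suppose $X$ is ergodic. If $V$ is a step graphon, then (1) and (P1) give
$$\delta_\square(\langle V[n]\rangle_{a_n},V)\to0\quad\text{a.s.}, \tag{2}$$
since the omitted diagonal has total weight $O(a_n)$.

If $W\le f\otimes f$, put $\tau(A)=\int_{S^2\setminus A^2}f\otimes f$. Applying (1) to $f$ and $f\mathbf 1_A$ gives
$$\limsup_n a_n^{-2}\,\big\|(W\mathbf 1_{S^2\setminus A^2})[n]\big\|_1\le\tau(A)\quad\text{a.s.} \tag{3}$$
Lemma 10, applied conditionally on $X$, therefore yields for dominated $W$
$$\|G_n-W[n]\|_\square=o(a_n^2)\quad\text{a.s.} \tag{4}$$

We also need a supply of batches. Let $\varphi_j\ge0$ be countably many nonzero integrable functions with sum $1$. Choose positive integers $r_j$ with $c^{-1}:=\sum_j\|\varphi_j\|_1/r_j<\infty$. A *mixed batch* is obtained by choosing $j$ with probability $c\|\varphi_j\|_1/r_j$, and then drawing $r_j$ independent points with density $\varphi_j/\|\varphi_j\|_1$. Its intensity is $c\mu$, and given its length its law is absolutely continuous.

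Multiplying $\mu$ by a constant does not affect our statements. For a process made of batches, we therefore assume that the intensity is $\mu$. If $N_n$ is the index of the batch containing vertex $n$, Birkhoff's theorem then gives $N_n/a_n\to1$.

Finally, for i.i.d. integrable $Z_k\ge0$,
$$\sum_{k\le N}Z_k^2\le\Big(\max_{k\le N}Z_k\Big)\sum_{k\le N}Z_k=o(N^2)\quad\text{a.s.} \tag{5}$$

## Appendix B. Limits of Ergodic Arrival Processes

In this appendix we prove Theorem 4. The first lemma says that the envelopes satisfy every closed constraint relating $W$ to functions of one variable.

**Lemma 11.** *Let $p,q\colon S\to\mathbb R^d$ be measurable, and let $K\subseteq\mathbb R^{2d+1}$ be closed. If $(p(x),q(y),W(x,y))\in K$ a.e., then the same holds with $W^+$ or $W^-$ in place of $W$. The statement remains true for $p,q$ defined on $\widehat S$.*

**Proof.** Choose partitions $\mathcal P_m$ such that $W^+_{\mathcal P_m}\to W^+$ a.e., and such that $p$ and $q$ vary by at most $1/m$ on each part. Fix a point $(x,y)$ of convergence. Its $\mathcal P_m$-cell contains a point $(x_m,y_m)$ that satisfies the constraint and has
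$$|W(x_m,y_m)-W^+_{\mathcal P_m}(x,y)|<1/m .$$
The corresponding points of $K$ converge to $(p(x),q(y),W^+(x,y))$. The argument for $W^-$ is the same. For $\widehat S$, fix the two coordinates in $[0,1]$ and use Fubini's theorem. ∎

For $\mathbf x\in\widehat S^r$ and $\mathbf y\in\widehat S^s$, let $W[\mathbf x,\mathbf y]=(W(x_i,y_j))_{i,j}$. Let $\mathcal Z(\mathbf x,\mathbf y)$ be the set of matrices $Z$ with $Z_{ij}\in\{W^-(x_i,y_j),W^+(x_i,y_j)\}$ for all $i,j$.

The next lemma is the main step. It allows a coupling to choose an envelope for every entry at once, while preserving the entire law of each tuple. The proof combines a duality argument of Kantorovich type (see Kellerer, 1984; Vershik, Zatitskiy, and Petrov, 2014) with the one-edge-at-a-time replacement used in the counting lemma of Lovász and Szegedy (2006).

**Lemma 12.** *Let $\alpha,\beta$ be absolutely continuous probability measures on $\widehat S^r,\widehat S^s$. Let $\Phi\colon[0,1]^{r\times s}\to[0,\infty)$ be continuous, and let $\eta>0$. There is a coupling $\gamma\ll\alpha\times\beta$ of $\alpha$ and $\beta$ with*
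$$\int\Phi(W[\mathbf x,\mathbf y])\,d\gamma\le\eta+\int\min_{Z\in\mathcal Z(\mathbf x,\mathbf y)}\Phi(Z)\,d\alpha\,d\beta .$$

**Proof.** We may assume $\Phi\le1$. Denote the last integral by $b$. For a probability density $\rho$ with respect to $\alpha\times\beta$, let $\rho_1,\rho_2$ be its marginal densities. Consider the convex set
$$\mathcal C=\Big\{(\rho_1,\rho_2,t):\ t\ge\int\Phi(W[\mathbf x,\mathbf y])\,\rho\,d\alpha\,d\beta\Big\}\subseteq L^1(\alpha)\times L^1(\beta)\times\mathbb R .$$
We claim that its closure contains $(1,1,b)$.

Otherwise, Hahn–Banach gives bounded functions $u,v$ and numbers $\theta\ge0$ and $\kappa$ such that
$$\int u\,d\alpha+\int v\,d\beta+\theta b<\kappa\le\int\big(u(\mathbf x)+v(\mathbf y)+\theta\Phi(W[\mathbf x,\mathbf y])\big)\rho\,d\alpha\,d\beta$$
for every $\rho$. Hence, for $\alpha\times\beta$-almost every $(\mathbf x,\mathbf y)$,
$$u(\mathbf x)+v(\mathbf y)+\theta\Phi(W[\mathbf x,\mathbf y])\ge\kappa. \tag{6}$$
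Redefine $u$ and $v$ to be a large constant where the densities of $\alpha$ and $\beta$, respectively, vanish. Then (6) holds a.e. on $\widehat S^{r+s}$.

Fix all variables except $x_i$ and $y_j$. Apart from the entry $W(x_i,y_j)$, each matrix entry depends on at most one of these two variables, and so do $u$ and $v$. By Lemma 11 and Fubini's theorem, (6) remains true a.e. when this entry is replaced by either envelope. The same reasoning applies after other entries have been replaced.

Thus, almost everywhere, (6) holds for all $Z\in\mathcal Z(\mathbf x,\mathbf y)$ in place of $W[\mathbf x,\mathbf y]$. Minimizing over $Z$ and integrating gives $\int u\,d\alpha+\int v\,d\beta+\theta b\ge\kappa$. This contradiction proves the claim.

Choose $\rho$ with cost at most $b+\eta/3$ and with $\|\rho_1-1\|_1,\|\rho_2-1\|_1\le\eta/3$. Put
$$\rho'(\mathbf x,\mathbf y)=\frac{\rho(\mathbf x,\mathbf y)}{\max(1,\rho_1(\mathbf x))\max(1,\rho_2(\mathbf y))}.$$
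Its marginals $\rho_1',\rho_2'$ are at most $1$. Its missing mass $\zeta=1-\int\rho'$ is at most $\int(\rho_1-1)_++\int(\rho_2-1)_+\le2\eta/3$. If $\zeta>0$, add $\zeta^{-1}(1-\rho'_1)\otimes(1-\rho'_2)$. The resulting density has both marginals equal to $1$ and cost at most $b+\eta$. ∎

**Proof of Theorem 4, part 1.** By enlarging $f$, we may assume that it takes countably many values. If $f$ is constant on the parts of $\mathcal P$, then $W^+_{\mathcal P}\le f\otimes f$. By dominated convergence, for each $\varepsilon>0$ there are a partition $\mathcal P$ and a finite union $A$ of its parts with
$$\|W^\pm_{\mathcal P}-W^\pm\|_1<\varepsilon,\qquad\tau(A)<\varepsilon. \tag{7}$$

For each part $C\subseteq A$ and large $n$, divide $C\times[0,1]$ into slices of equal measure, one for each $i\le n$ with $X_i\in C$. By (1), each slice has measure $(1+o(1))/a_n$. Let $V_n$ equal $W[n]_{ij}$ on the product of slices $i$ and $j$, and zero elsewhere. By (3), (4), and (P1),
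$$\delta_\square(\langle G_n\rangle_{a_n},V_n)\le\varepsilon+o(1).$$

On $(A\times[0,1])^2$ we have $W^-_{\mathcal P}\le V_n\le W^+_{\mathcal P}$, except on diagonal squares of total measure $o(1)$. Therefore $\max(W^-,\min(V_n,W^+))$ belongs to $\mathcal I(W)$ and is within $3\varepsilon+o(1)$ of $V_n$ in $L^1$. Let $\varepsilon\downarrow0$ along a sequence. ∎

**Proof of Theorem 4, part 2.** We construct a process in $\widehat S$ and project it to $S$. The construction is a form of cutting and stacking. We write $\mu$ also for the measure on $\widehat S$.

*Step 1: blocks.* Let $\nu_0$ be the law of a mixed batch in $\widehat S$, and normalize $\mu$ to be its intensity. When $\mu(S)=1$, use a batch consisting of one point. Choose:

* step graphons $U_k$ with $\|U-U_k\|_1\le16^{-k}$;
* sets $A_k\uparrow\widehat S$ with $\mu(A_k)\le k$;
* refining partitions $\mathcal P_k$, together generating the $\sigma$-algebra modulo null sets, such that $A_k$ is a union of parts of $\mathcal P_k$ and $U_k$ is constant on its cells.

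The *$k$-name* of a finite sequence of batches records their lengths and the part of $\mathcal P_k$ containing each point. There are countably many possible names.

We define laws $\nu_k$ on sequences of $2^k$ batches, absolutely continuous given the lengths. To obtain $\nu_{k+1}$, draw two $k$-names independently, each with its law under $\nu_k$. Given these names, couple the two conditional laws by Lemma 12, with $\eta=1$ and
$$\Phi(Z)=\big\|\big(Z_{ij}-U_k(x_i,y_j)\big)_{x_i,y_j\in A_k}\big\|_\square .$$
The names determine this function $\Phi$. Concatenate the two sequences.

Under $\nu_{k+1}$, both halves have law $\nu_k$ and their $k$-names are independent. Let $D_k=\Phi(W[\mathbf x,\mathbf y])$ be the *defect* of the resulting block. We claim that
$$\mathbb E D_k\le C\,2^{8k/5}. \tag{8}$$

By Lemma 12, $\mathbb ED_k\le1+\mathbb E\min_Z\Phi(Z)$, where the halves are independent in the second expectation. Given the halves, choose the entries of $Z\in\mathcal Z(\mathbf x,\mathbf y)$ independently with means $U(x_i,y_j)$. This is possible because $W^-\le U\le W^+$.

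Suppose the halves have $n_1$ and $n_2$ points in $A_k$. The cut norm of $Z-U[\mathbf x,\mathbf y]$ on these points is a maximum of $2^{n_1+n_2+1}$ centered sub-Gaussian sums, each with variance parameter at most $n_1n_2/4$. Its conditional mean is thus at most
$$\sqrt{n_1n_2(n_1+n_2)}\le n_1\sqrt{n_2}+n_2\sqrt{n_1}.$$
The counts $n_1,n_2$ are independent with means at most $k2^k$. Replacing $U$ by $U_k$ costs at most $4^k\|U-U_k\|_1\le1$ in expectation. Hence $\mathbb ED_k\le2+2(k2^k)^{3/2}$, which proves (8).

*Step 2: the stationary process.* Use a uniform $2$-adic offset to choose nested partitions of $\mathbb Z$ into intervals of length $2^k$, called *$k$-blocks*. This block structure is stationary, and the blocks containing $0$ almost surely exhaust $\mathbb Z$. Given the structure, Kolmogorov's extension theorem supplies batches $(B_i)_{i\in\mathbb Z}$ such that each $k$-block has law $\nu_k$. The resulting sequence is stationary.

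The $k$-name of a block determines the $j$-names of its sub-blocks for $j\le k$. Induction on $k$ therefore gives the following property.

$(*)$ *Given the block structure, the $j$-names of the $j$-blocks are i.i.d., with a law that does not depend on the structure.*

To prove ergodicity, consider an event determined by the $j$-name of $d$ consecutive batches, and let $k\ge j$. By $(*)$, the frequency of its occurrences inside single $k$-blocks converges to a constant. The other windows of length $d$ have frequency at most $d2^{-k}$. Letting $k\to\infty$ shows that its Birkhoff limit is constant. These events form a generating algebra, so the shift is ergodic.

Concatenating $B_1,B_2,\dots$ now gives an ergodic arrival process. The pair condition follows from the absolute continuity of the $\nu_k$. With one-point batches, the process is stationary.

*Step 3: two almost sure bounds.* Let $\Theta_K$ be the sum of the defects of all blocks whose midpoint lies between $1$ and $2^K$. A given gap between consecutive integers is the midpoint of a $(k+1)$-block with probability $2^{-k-1}$. The probability that a term with $k>3K/2$ occurs is therefore at most $2^{-K/2}$. By (8), the remaining terms have expected sum at most
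$$C\sum_{k\le3K/2}2^{K-k}\,2^{8k/5}=O(2^{19K/10}).$$
Markov's inequality and Borel–Cantelli give
$$\Theta_K=o(4^K)\quad\text{a.s.} \tag{9}$$

Next, consider the first $N$ $j$-blocks that meet $[1,\infty)$. Let $\Sigma_j(N)$ be the sum of $|U_j-U_{j-1}|$ over ordered pairs of points lying in distinct ones of these blocks. By $(*)$, the ratio $\Sigma_j(N)/(N(N-1))$ is a $U$-statistic of i.i.d. names. Its mean is
$$4^j\|U_j-U_{j-1}\|_1\le17\cdot4^{-j}.$$
Integrable $U$-statistics form a reverse martingale (Berk, 1966). By Doob's maximal inequality, the supremum over $N\ge2$ exceeds $2^{-j}$ with probability at most $17\cdot2^{-j}$. Hence, almost surely,
$$\Sigma_j(N)\le2^{-j}N^2\quad\text{for all }N\text{ and all sufficiently large }j. \tag{10}$$

*Step 4: convergence.* Take $J$ large enough that (10) holds for $j>J$. Write $N=N_n$, and choose $K$ with $2^{K-1}<N\le2^K$. We estimate the cut norm of $W[n]-U_J[n]$ on the vertices with features in $A_J$.

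Pairs in a common $J$-block contribute $o(N^2)$, by $(*)$ and (5). Every other pair lies in opposite halves of a unique $(k+1)$-block with $k\ge J$. On such a pair, write
$$W-U_J=(W-U_k)+\sum_{j=J+1}^k(U_j-U_{j-1}).$$
Since $A_J\subseteq A_k$, the first terms together have cut norm at most $2\Theta_K$. The pair lies in distinct $j$-blocks for each $j\le k$, so the other terms have total absolute value at most $\sum_{j>J}\Sigma_j(N)$.

Combining (2)–(4), (9), and (10), we obtain
$$\limsup_n\delta_\square\big(\langle G_n\rangle_{a_n},\,U_J\mathbf 1_{A_J^2}\big)\le2^{-J}+\tau(A_J).$$
As $J\to\infty$, the right side tends to zero and $U_J\mathbf 1_{A_J^2}\to U$ in $L^1$. The assertion about $\delta^s_\square$ follows from (P1). ∎

## Appendix C. Regeneration and Domination

In this appendix we prove Theorems 7 and 6. For a regenerative process, let $G_n^\times$ consist of the edges of $G_n$ between distinct batches. Let $Y_k$ be the number of edges inside batch $k$. The $Y_k$ are i.i.d.

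**Lemma 13.** *Almost surely, $\delta_\square(\langle G_n^\times\rangle_{N_n},W)\to0$.*

**Proof.** Let $W^\times[n]$ be $W[n]$ with the entries inside batches set to zero. Choose a step graphon $V$ with $\|W-V\|_1<\varepsilon$, supported on $A^2$ with $\mu(A)<\infty$.

The strong law of Hoeffding (1961) says that integrable $U$-statistics of i.i.d. variables converge almost surely to their mean. Applied to batches, it shows that the sum of $|W-V|$ over pairs in distinct batches among the first $N$ is at most $(\varepsilon+o(1))N^2$. By (5), $\sum_{k\le N}\mathbf 1_A(B_k)^2=o(N^2)$. Thus
$$\|W^\times[n]-V[n]\|_1\le(\varepsilon+o(1))N_n^2 .$$
This also bounds the weight of $W^\times[n]$ outside $A^2$. The result follows from Lemma 10 and (2). ∎

The next lemma is a form of a result of Kesten (1971). We include a proof.

**Lemma 14.** *Let $Z_k\ge1$ be i.i.d. with partial sums $T_k$. If, with positive probability, $Z_k\le T_{k-1}$ for all large $k$, then $\mathbb EZ_1<\infty$.*

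**Proof.** Choose $b>0$ such that the event $F=\{Z_k\le b+T_{k-1}\text{ for all }k\}$ has positive probability. Let $F_k$ be the same event for the sequence $Z_{k+1},Z_{k+2},\dots$, and let $E_k=\{Z_k>b+T_{k-1}\}$. The events $E_k$ and $F_k$ are independent, and the events $E_k\cap F_k$ are disjoint. Hence $\sum_k\mathbb P(E_k)<\infty$.

Write $Z=Z_1$ and $m(x)=\mathbb E\min(Z,x)$. Wald's identity for the variables $\min(Z_k,x)$ gives $\sum_k\mathbb P(T_{k-1}<x)\ge x/m(x)$. It follows that
$$\mathbb E[Z/m(Z);Z>2b]\le2\sum_k\mathbb P(E_k)<\infty .$$
Choose $b'$ with $\mathbb E[Z/m(Z);Z>b']\le1/2$. Both $m(x)$ and $x/m(x)$ are nondecreasing, so $\min(Z,x)\le m(x)Z/m(Z)$. Therefore $m(x)\le b'+m(x)/2$ for all $x$, and $\mathbb EZ\le2b'$. ∎

**Proof of Theorem 7, part 1.** Given the first batch, $Y_1$ has mean $Q/2$ and variance at most $Q/2$. By Chebyshev's inequality, $Y_1\ge Q/4$ with conditional probability at least $1/2$ when $Q\ge16$. Together with Jensen's inequality, this shows that $\mathbb E\sqrt{Y_1}<\infty$ if and only if $\mathbb E\sqrt Q<\infty$.

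If these means are finite, then $\sum_{k\le N}Y_k=o(N^2)$ by (5), and Lemma 13 gives convergence.

Conversely, suppose $\delta^s_\square(G_n,W)\to0$ with positive probability, and work on this event. Write $e_n=|E(G_n)|$. By Lemma 13,
$$|E(G_n^\times)|\sim\tfrac12\|W\|_1N_n^2, \tag{11}$$
so $e_n\to\infty$. Convergence has two further consequences.

First, the maximum degree is $o(e_n)$. Indeed, in the stretched graph, the row of a vertex of degree $d$ has mass $d/(2e_n)$. At most $M/\sqrt{2e_n}$ of this lies in the square supplied by (P3).

Second, let $\lambda$ denote the operator norm on $L^2$. A kernel $V$ with $|V|\le1$ has norm at most $1$ from $L^1$ to $L^\infty$. Its norm from $L^\infty$ to $L^1$ is at most $16\|V\|_\square$, with complex scalars. The Riesz–Thorin theorem gives $\lambda(V)\le4\|V\|_\square^{1/2}$ (compare Janson, 2013, Lemma E.6). Hence $\lambda$ is continuous in $\delta_\square$, and
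$$\frac{\lambda(G_n)^2}{2e_n}\to\kappa:=\frac{\lambda(W)^2}{\|W\|_1}>0. \tag{12}$$

Let $m=m(N)$ be the last vertex of batch $N-1$. We claim that $Y_N=o(e_m)$. Otherwise there is a $\theta\in(0,\kappa)$ such that $Y_N\ge\theta e_m$ for infinitely many $N$. For such $N$, let $n$ be the first vertex of batch $N$ at which the number of edges inside that batch reaches $\theta e_m$.

By (11), only $o(e_m)$ edges join batch $N$ to earlier batches. Together with the bound on degrees, this gives
$$e_n=(1+\theta+o(1))e_m .$$
After deleting $o(e_m)$ edges, $G_n$ is the disjoint union of $G_m$ and a graph with $(\theta+o(1))e_m$ edges. A graph with $e$ edges has operator norm at most $\sqrt{2e}$. Since $\theta<\kappa$, we obtain $\lambda(G_n)^2\le(\kappa+o(1))2e_m$. This contradicts (12) and proves the claim.

Put $Z_k=1+\sqrt{Y_k}$. By (11),
$$e_m=O(N^2)+\sum_{k<N}Y_k=O\Big(\Big(\sum_{k<N}Z_k\Big)^2\Big).$$
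The claim gives $Z_N=o(\sum_{k<N}Z_k)$ with positive probability. Lemma 14 yields $\mathbb E\sqrt{Y_1}<\infty$. ∎

For $0\le\varphi\le1$, write $q(\varphi)=\int W\cdot(\varphi\otimes\varphi)$. The following is a separation argument of the kind used in Nikishin–Maurey factorization.

**Lemma 15.** *Let $\Lambda$ be the supremum of $\sum_j\sqrt{q(\varphi_j)}$ over finite families of nonnegative integrable functions with $\sum_j\varphi_j\le1$. If $\Lambda<\infty$, then $W$ is dominated.*

**Proof.** Let $\mathcal Q$ be a finite family of disjoint sets of finite positive measure. Identify the nonnegative combinations of their indicators with $\mathbb R_+^{\mathcal Q}$, and extend $q$ to this cone by the same formula. For $h$ in the cone, let $\Psi(h)$ be the supremum of $\sum_j\sqrt{q(\varphi_j)}$ over finite families in the cone with $\sum_j\varphi_j\le h$.

The function $\Psi$ is finite, positively homogeneous, and superadditive, hence concave. Take a supergradient at the interior point $(1,\dots,1)$. By homogeneity, it gives a function $f_{\mathcal Q}$ in the cone with
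$$\int f_{\mathcal Q}\le\Lambda,\qquad\sqrt{q(\varphi)}\le\int f_{\mathcal Q}\,\varphi\quad(\varphi\in\mathbb R_+^{\mathcal Q}).$$

Let $W_{\mathcal Q}$ equal the average of $W$ on each $C\times C'$ with $C,C'\in\mathcal Q$, and zero elsewhere. Taking $\varphi=s\mathbf 1_C/\mu(C)+s^{-1}\mathbf 1_{C'}/\mu(C')$ gives
$$\sqrt{2W_{\mathcal Q}(x,y)}\le s f_{\mathcal Q}(x)+s^{-1}f_{\mathcal Q}(y)\qquad(s>0). \tag{13}$$

Choose $\mathcal Q_m$ with $W_{\mathcal Q_m}\to W$ a.e. By the theorem of Komlós (1967), an $L^1$-bounded sequence has a subsequence whose Cesàro means converge a.e. This holds for $\sigma$-finite measures by a change of density. Apply it to $f_{\mathcal Q_m}$ and call the limit $f$. Fatou's lemma gives $\int f\le\Lambda$.

Averaging (13) along the subsequence gives $\sqrt{2W(x,y)}\le sf(x)+f(y)/s$ for all $s>0$, almost everywhere. Optimizing over $s$ yields $W\le2f\otimes f$. ∎

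**Proof of Theorem 7, parts 2 and 3.** If $W\le f\otimes f$, then $\sqrt Q\le f(B_1)$ almost surely, so part 1 applies.

Suppose $W$ is not dominated. By Lemma 15, for each $k\ge1$ there is a family as in that lemma with $\sum_j\sqrt{q(\varphi_j)}\ge2^k$. Multiply the $k$th family by $2^{-k}$ and take the union. Add further integrable functions to make the sum equal to $1$, and discard zero functions. We obtain a countable family with
$$\sum_j\varphi_j=1,\qquad\sum_j\sqrt{q(\varphi_j)}=\infty .$$

Form a mixed batch from this family. Given $j$, the ratio $Q/r_j^2$ tends in probability to $q(\varphi_j)/\|\varphi_j\|_1^2$ as $r_j\to\infty$. We can therefore choose the $r_j$ so large that the batch is well defined and
$$\mathbb E[\sqrt Q\mid j]\ge\frac{r_j\sqrt{q(\varphi_j)}}{2\|\varphi_j\|_1}.$$
Then $\mathbb E\sqrt Q\ge\frac c2\sum_j\sqrt{q(\varphi_j)}=\infty$, which proves part 2.

For part 3, let $B$ be the first batch. Starting with $F_1=\emptyset$, choose $C_k\subseteq S\setminus F_k$ with $1\le\mu(C_k)<\infty$. Since $B$ is finite, we can then choose $F_{k+1}\supseteq F_k\cup C_k$ of finite measure with
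$$\mathbb E[\mathbf 1_{C_k}(B);\,B\subseteq F_{k+1}]\ge\mu(C_k)/2 .$$
The events $E_k=\{B\text{ meets }C_k,\ B\subseteq F_{k+1}\}$ are disjoint. Define the graphon $W=\sum_k(k\mu(C_k))^{-2}\mathbf 1_{C_k\times C_k}$. On $E_k$ we have $\sqrt Q\ge(\mathbf 1_{C_k}(B)-1)/(k\mu(C_k))$. Hence
$$\mathbb E\sqrt Q\ge\sum_k\Big(\frac1{2k}-\mathbb P(E_k)\Big)=\infty .\qquad∎$$

**Proof of Theorem 6.** Condition 3 implies condition 1 by Theorem 4 and (P1). It implies condition 2 by Theorem 4 and (4).

If $W$ is not dominated, there is a regenerative process with $\mathbb E\sqrt Q=\infty$, so condition 1 fails. The values $Q_N$ of $Q$ on successive batches satisfy $\limsup Q_N/N^2=\infty$ by Borel–Cantelli, so condition 2 also fails. In deducing condition 3 from either of them, we may thus assume domination.

Under condition 2, Theorem 4 with $U=W^\pm$ and (4) give $\|W^\pm\|_1=\|W\|_1$. Hence $W^-=W^+$.

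Under condition 1, put $U_s=(1-s)W^-+sW^+$ for $0<s\le1$. These graphons are nonzero, and Theorem 4 gives $\delta_\square^s(U_s,W)=0$. By (P2), $\|U_s\|_2^2$ is a constant multiple of $\|U_s\|_1$, and so is an affine function of $s$. Its quadratic coefficient $\|W^+-W^-\|_2^2$ must vanish.

It remains to compare conditions 3 and 4. Under condition 3, choose $\mathcal P$ and $A$ as in (7), and put
$$V^-=W^-_{\mathcal P}\mathbf 1_{A^2},\qquad V^+=W^+_{\mathcal P}\mathbf 1_{A^2}+f\otimes f-(f\mathbf 1_A)\otimes(f\mathbf 1_A).$$
These kernels have finite rank, bracket $W$, and differ by less than $3\varepsilon$ in $L^1$.

Conversely, if $W\le\sum_if_i\otimes g_i$, then $W$ is dominated with $f=\sum_i(|f_i|+|g_i|)$. By Lemma 11, every finite-rank bracket of $W$ satisfies $V^-\le W^-\le W^+\le V^+$. Thus condition 4 implies condition 3. ∎

## Appendix D. Random Walk Arrivals

In this appendix we prove Theorem 8. For a recurrent walk, let $B$ be an excursion from $o$, including its initial point and excluding the return. Let $L$ be its length and $\ell(x)$ its number of visits to $x$. Counting measure is invariant, so $\mathbb E\ell(x)=g(o,x)=1$. The Markov property gives
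$$\mathbb E\,\ell(x)\ell(y)=g(x,y)+g(y,x)-\mathbf 1_{x=y}. \tag{14}$$

**Lemma 16.** *For a recurrent walk, $g(x,y)\le\min(R(x),R(y))$. Moreover, for every $r>0$,*
$$\mathbb P(B\text{ meets }\{R\ge r\})\le4/r .$$

**Proof.** The strong Markov property gives $g(x,y)\le R(y)$. If $p$ is the probability that $B$ visits $x$, it also gives $pR(x)=1=g(o,y)\ge p\,g(x,y)$. This proves the first claim.

Fix $0<s<1$, and let $\sigma\ge0$ be the number of steps needed to reach $o$. Define
$$u(x)=\mathbb E_x s^{\sigma},\qquad\gamma=(1-\mathbb E s^L)^{-1},\qquad h(x)=\gamma(1-u(x)).$$
For $t>0$, stop the excursion at its first visit to $\{h\ge t\}$. This gives
$$\gamma^{-1}=\mathbb E[1-s^L]\ge\mathbb P(B\text{ meets }\{h\ge t\})\,t/\gamma .$$
Thus that probability is at most $1/t$.

For the reversed walk, with steps $\xi_i^{-1}$, the corresponding function is $h(x^{-1})$. Reversing an excursion preserves its range. Hence $B$ also meets $\{x:h(x^{-1})\ge t\}$ with probability at most $1/t$.

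For $x\ne o$, define $R_s(x)$ like $R(x)$, but give weight $s^n$ to a visit after $n$ steps. Translation invariance and the strong Markov property give
$$R_s(x)=\gamma\big(1-u(x)u(x^{-1})\big)\le h(x)+h(x^{-1}).$$
Therefore $B$ meets $\{x\ne o:R_s(x)>r'\}$ with probability at most $4/r'$. Let $s\uparrow1$ and then $r'\uparrow r$. This proves the bound for $r>1$, and for $r\le1$ it is trivial. ∎

**Proof of Theorem 8.** *Part 1.* For a transient walk, the expected number of visits from any point to any point is at most some finite $\gamma_0$. The expected total number of edges is then at most $\gamma_0^2\|W\|_1$.

*Part 2.* Fix $M>0$. By Lemma 16, with probability at least $1-4/M$, none of the first $k$ excursions meets $\{R\ge Mk\}$. Within one excursion, the expected number of edges with both features in $\{R<Mk\}$ is at most
$$\sum_{x,y}W(x,y)\min(R(y),Mk).$$
This is $o(k)$ by dominated convergence. Markov's inequality, followed by $M\to\infty$, gives
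$$k^{-2}\sum_{j\le k}Y_j\to0\quad\text{in probability}. \tag{15}$$

To replace $k$ by $N_n$, put $b_n=n/\mathbb E\min(L,n)$, which tends to infinity. The excursion lengths satisfy
$$n\le\sum_{j\le N_n}\min(L_j,n)\le2n .$$
The upper bound and Wald's identity give $\mathbb EN_n\le2b_n$. The lower bound and Markov's inequality give $\mathbb P(N_n\le\varepsilon b_n)\le\varepsilon$. Thus $\varepsilon b_n<N_n\le b_n/\varepsilon$ with probability at least $1-3\varepsilon$.

Apply (15) with $k=\lceil b_n/\varepsilon\rceil$ and let $\varepsilon\downarrow0$. We obtain $N_n^{-2}\sum_{j\le N_n}Y_j\to0$ in probability. Lemma 13 completes the proof.

*Part 3.* Put
$$H_k=\sum_{(x,y)\in\Pi_k}W(x,y)\ell(x)\ell(y),\qquad H=\sum_kH_k .$$
The difference $H-Q=\sum_xW(x,x)\ell(x)$ is integrable. By Theorem 7, it suffices to decide when $\mathbb E\sqrt H<\infty$. Equation (14) and Lemma 16 give
$$2^kw_k\le\mathbb EH_k\le2^{k+1}w_k,\qquad\mathbb P(H_k>0)\le4\cdot2^{-k}. \tag{16}$$
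By Cauchy–Schwarz, $\mathbb E\sqrt H\le\sum_k\mathbb E\sqrt{H_k}\le\sum_k\sqrt{8w_k}$. This proves sufficiency.

Now assume (H). Ordering four visits by their times gives
$$\mathbb E\prod_{i=1}^4\ell(x_i)\le\sum_{\pi}\prod_{i=1}^3g(x_{\pi(i)},x_{\pi(i+1)})\le24\,\frac{\prod_iR(x_i)}{\max_iR(x_i)},$$
where $\pi$ ranges over permutations. For the last inequality, root each path at a point with largest $R$, and bound each factor by $R$ at its endpoint farther from the root.

For $(x,y),(x',y')\in\Pi_k$, it follows that
$$\mathbb E\,\ell(x)\ell(y)\ell(x')\ell(y')\le48\cdot2^k\min(R(x),R(y))\min(R(x'),R(y')).$$
The left side vanishes if $g(x,y)+g(y,x)=0$ or $g(x',y')+g(y',x')=0$. Applying (H) and summing gives $\mathbb EH_k^2\le C\,8^kw_k^2$.

Let $t_k=4^kw_k/8$. By (16), $\mathbb E[H_k;H_k\ge t_k]\ge2^{k-1}w_k$. Cauchy–Schwarz now gives
$$\mathbb P(H\ge t_k)\ge c_1 2^{-k}$$
for a constant $c_1\in(0,1)$, and this also holds trivially when $w_k=0$. The decreasing rearrangement of $\sqrt H$ is therefore at least $\sqrt{t_k}$ on $(c_12^{-k-1},c_12^{-k})$. Integrating it yields
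$$\mathbb E\sqrt H\ge\frac{c_1}{2\sqrt8}\sum_k\sqrt{w_k},$$
which proves necessity.

Finally, we verify (H) for simple random walks. Pairs containing $o$ satisfy it with $c=1$. On $\mathbb Z$, we have $g(x,y)=2\min(|x|,|y|)$ if $xy>0$, and $g(x,y)=0$ if $xy<0$.

On $\mathbb Z^2$, for $x,y\ne0$, we have $g(x,y)=a(x)+a(y)-a(x-y)$, where the potential kernel satisfies $a(x)=\frac2\pi\log(1+|x|)+O(1)$ (Spitzer, 1976, Chapter III). Hence
$$g(x,y)\ge\tfrac12\min(R(x),R(y))-C .$$
This gives (H) when $x$ and $y$ lie outside a suitable finite set $F\ni0$.

From each point of $F\setminus\{0\}$, the walk reaches a fixed point outside $F$ before $0$ with probability bounded below. Since $g$ is symmetric on $(\mathbb Z^2\setminus\{0\})^2$, it is bounded below there by a positive constant. As $R$ is bounded on $F$, this covers the remaining pairs. ∎
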